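# ADAPTIVE META-LEARNING VIA TIGHT WASSERSTEIN PAC-BAYES BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Meta-adaptation uses the sample from a new task twice: first to adjust a meta-learned distribution over priors, and then to train a base learner. The bounds of Friedman & Meir (2023) charge a KL-divergence for the adjustment, which is typically infinite when a prior is moved deterministically. We prove a bound in which any part of this divergence may be exchanged for a transport cost. For Gaussian priors and a Gibbs base learner, a move of Wasserstein length $W$ costs $W^2/2+W\sqrt{2\kappa}$ up to logarithmic terms, where $\kappa$ is the observed within-task divergence. The loss need only be bounded, and the dimension does not appear. With $m$ examples, the inverse temperature $\beta$ enters through a shift of $\beta/m$ in the log-odds of the risk. A matching construction shows that this bound and the classical data-free bound are jointly optimal, including their leading constants. The construction also refutes the low-error bound stated in the earlier work.

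## 1 INTRODUCTION

A learner with few examples must rely on what it knew beforehand. Meta-learning obtains this knowledge from earlier tasks, and its PAC-Bayes formulation stores it as a distribution over priors (Pentina & Lampert, 2014; Amit & Meir, 2018). Friedman & Meir (2023) proposed adapting that distribution to the test task itself. Using data-dependent priors (Rivasplata et al., 2020), they obtained bounds that do not charge for the divergence between the base learner's output and its prior.

As an example, consider an image classifier whose prior is a Gaussian centered at meta-learned weights. The simplest adaptation takes a few gradient steps on the center. However short these steps are, the result is a point mass at a new prior, and its KL-divergence from the meta-learned distribution is infinite. Friedman & Meir (2023) list the need for stochastic models as an open issue and suggest Wasserstein distances as a remedy.

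Wasserstein PAC-Bayes bounds have been developed by Amit et al. (2022), Haddouche & Guedj (2023) and Beck et al. (2026). Viallard et al. (2024), building on Birrell et al. (2022), combine a KL term and a Wasserstein term through an intermediate distribution, a device that we borrow. These bounds control the transport term through Lipschitz or Hölder continuity, and their rates involve the dimension or a capacity measure of the class. For the Gibbs learner, the closest result we know is the moment bound of Maurer (2024), which improves that of Rivasplata et al. (2020).

In this work, we prove a meta-adaptation bound with a transport cost for arbitrary bounded losses. For Gaussian priors, we determine the optimal tradeoff among empirical error, temperature, hyper-divergence, Wasserstein distance and within-task divergence, up to logarithmic terms.

## 2 BACKGROUND

### 2.1 PAC-BAYES BOUNDS

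Let $\mathcal Z$ and $\mathcal H$ be standard Borel spaces and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be measurable. For a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$ with $m\ge2$, write

$$\mathcal L(h,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat{\mathcal L}(h,S)=\frac1m\sum_{i=1}^m\ell(h,z_i).$$

Both errors extend by averaging to the set $\mathcal M(\mathcal H)$ of distributions on $\mathcal H$. We denote the binary relative entropy by $\mathrm{kl}$, and set $\mathrm{kl}_+(q\|p)=\mathrm{kl}(q\|p)$ for $q<p$ and $\mathrm{kl}_+(q\|p)=0$ otherwise. Throughout, $\delta\in(0,1)$.

The variational formula of Donsker & Varadhan (1975) reads

$$\log\mathbb E_Pe^f=\sup_\rho\{\mathbb E_\rho f-D_{KL}(\rho\|P)\}.\tag{1}$$

The Rényi divergence is $D_{1+\alpha}(P\|P')=\frac1\alpha\log\mathbb E_P(dP/dP')^\alpha$. For $\alpha=\infty$ we take the limit, and read terms divided by $\alpha$ as zero. Applying (1) to $f=\alpha\log(dP/dP')$ gives

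$$D_{KL}(\rho\|P')\le\Big(1+\frac1\alpha\Big)D_{KL}(\rho\|P)+D_{1+\alpha}(P\|P').\tag{2}$$

**Theorem 2.1.** (Seeger, 2002; Maurer, 2004) For a data-free prior $P$, with probability at least $1-\delta$, all $\rho\in\mathcal M(\mathcal H)$ satisfy

$$m\,\mathrm{kl}\big(\hat{\mathcal L}(\rho,S)\|\mathcal L(\rho,\mathcal D)\big)\le D_{KL}(\rho\|P)+\log\frac{m+1}\delta .$$

Fix $\beta>0$. The Gibbs posterior $Q^\beta(P,S)$ has density $e^{-\beta\hat{\mathcal L}(h,S)}/Z(P,S)$ with respect to $P$, where the normalizer $Z(P,S)$ lies in $[e^{-\beta},1]$. Hence

$$D_{KL}\big(\rho\|Q^\beta(P,S)\big)=D_{KL}(\rho\|P)+\beta\hat{\mathcal L}(\rho,S)+\log Z(P,S).\tag{3}$$

### 2.2 PAC-BAYES BOUNDS FOR META-ADAPTATION

Meta-training on $N$ tasks produces $\mathcal Q_{1:N}\in\mathcal M(\mathcal M(\mathcal H))$. It serves as a hyper-prior for a test task $\mathcal D_T$, and is independent of the sample $S_T\sim\mathcal D_T^m$. A base learner is a measurable map $(P,S)\mapsto Q(P,S)\in\mathcal M(\mathcal H)$. The errors $\mathcal L(\mathcal Q,\mathcal D_T)$ and $\hat{\mathcal L}(\mathcal Q,S_T)$ of a hyper-posterior $\mathcal Q$ are averages over $P\sim\mathcal Q$ and $h\sim Q(P,S_T)$.

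**Theorem 2.2.** (Friedman & Meir, 2023, Theorem 3.2) Fix a base learner and $\lambda>0$. With probability at least $1-\delta$, the hyper-posterior satisfies

$$\mathcal L(\mathcal Q,\mathcal D_T)\le\hat{\mathcal L}(\mathcal Q,S_T)+\frac1\lambda D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\frac1\lambda\log\frac{\tilde\xi(\lambda)}\delta,\tag{4}$$

where $\tilde\xi(\lambda)=\mathbb E\,e^{\lambda(\mathcal L(h,\mathcal D_T)-\hat{\mathcal L}(h,S))}$ for $S\sim\mathcal D_T^m$, $P\sim\mathcal Q_{1:N}$ and $h\sim Q(P,S)$.

That paper makes the moment term explicit for the Gibbs learner. In this case Maurer (2024) later proved the stronger estimate $\log\tilde\xi(\lambda)\le(\lambda+2\beta)^2/(8m)$. With the most favorable $\lambda$, the resulting bound on the generalization gap is

$$\frac\beta{2m}+\sqrt{\frac{\beta^2}{4m^2}+\frac{D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log(1/\delta)}{2m}}.\tag{5}$$

The Gibbs learner is also uniformly stable, with parameter of order $\beta/m$. However, the optimal general bound for stable algorithms multiplies this parameter by $\log(1/\delta)$ (Nguyen-Cung & Nguyen, 2026; Dewasurendra, 2026), so it does not improve the rate in (5).

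For low errors, Friedman & Meir (2023, Theorem 3.5) state that the Gibbs learner satisfies, uniformly in $\mathcal Q$,

$$m\,\mathrm{kl}\big(\hat{\mathcal L}(\mathcal Q,S_T)\|\mathcal L(\mathcal Q,\mathcal D_T)\big)\le\frac{2\beta^2}m+\beta\sqrt{\frac{2\log(4/\delta)}m}+D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log\frac{4\sqrt m}\delta.\tag{6}$$

We give a counterexample to (6) in Section 3.4.

## 3 ADAPTIVE META-LEARNING WITH TRANSPORT COSTS

We split adaptation into two stages. The hyper-prior is first reweighted into a distribution $\mathcal R$, at a KL cost. The priors drawn from $\mathcal R$ are then moved to form $\mathcal Q$, at a transport cost. Both stages may depend arbitrarily on $S_T$.

### 3.1 META-ADAPTATION BOUNDS FOR GENERAL PRIORS

The base learner enters our bounds through two empirical quantities,

$$\kappa(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}D_{KL}\big(Q(P,S_T)\|P\big),\qquad \omega(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}D_{KL}\big(Q(P,S_T)\|Q^\beta(P,S_T)\big).$$

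By (3), $\omega$ is the learner's suboptimality for the objective $\beta\hat{\mathcal L}+D_{KL}$. It vanishes for the Gibbs learner, and

$$\kappa(\mathcal Q)\le\omega(\mathcal Q)+\beta\big(1-\hat{\mathcal L}(\mathcal Q,S_T)\big).\tag{7}$$

**Definition 3.1.** Let $\epsilon=\beta/m$, and define

$$\phi_\epsilon(p)=\frac{pe^{-\epsilon}}{1-p+pe^{-\epsilon}},\qquad\Delta(q,p)=\mathrm{kl}_+\big(q\|\phi_\epsilon(p)\big),$$

$$\mathrm{gen}(\mathcal Q)=m\,\Delta\Big(\hat{\mathcal L}(\mathcal Q,S_T),\ \tfrac m{m+1}\mathcal L(\mathcal Q,\mathcal D_T)\Big).$$

We also set $J=1+\lfloor m\log(m+2)\rfloor$ and $n=J+\lceil\beta\rceil$.

The map $\phi_\epsilon$ lowers the log-odds by $\epsilon$. Since it is increasing, an upper bound on $\mathrm{gen}(\mathcal Q)$ gives an upper bound on the expected error. The number $n$ enters our upper bounds only through $\log n=O(\log(m+\beta))$.

**Definition 3.2.** Let $\alpha\in(0,\infty]$. A measurable cost $c:\mathcal M(\mathcal H)^2\to[0,\infty]$ is *$\alpha$-admissible* if, for every fixed prior $P'$ and every random prior $P$ with $c(P,P')$ bounded, the mixture $\bar P=\mathbb EP$ satisfies

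$$\mathbb E\,D_{1+\alpha}(P\|\bar P)\le\mathbb E\,c(P,P').$$

We write $\mathcal T_c(\mathcal Q,\mathcal R)$ for the infimum of $\mathbb E\,c(P,P')$ over couplings of $P\sim\mathcal Q$ and $P'\sim\mathcal R$.

**Theorem 3.1.** (Generic bound) Let $c$ be $\alpha$-admissible. With probability at least $1-\delta$ over $S_T$, uniformly over all base learners and all $\mathcal Q,\mathcal R\in\mathcal M(\mathcal M(\mathcal H))$,

$$\mathrm{gen}(\mathcal Q)\le D_{KL}(\mathcal R\|\mathcal Q_{1:N})+\mathcal T_c(\mathcal Q,\mathcal R)+\frac{\kappa(\mathcal Q)+\log n}\alpha+\omega(\mathcal Q)+\log\frac{n^3}\delta.\tag{8}$$

The proof is in Appendices A.1 and A.2. It considers two samples that share a random subset of their examples. If one of them permits severe overfitting with probability $a$, then both do with probability at least $a^2$. The hypotheses that overfit the second sample then contribute to the partition function of the first. Unless $a$ is small, they contribute more than its entire value. Admissibility accounts for the two samples having selected different priors.

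To give examples, define $r(P,P')=\|\Sigma^{-1/2}(\theta-\theta')\|$ when $P=\mathcal N(\theta,\Sigma)$ and $P'=\mathcal N(\theta',\Sigma)$ have the same nonsingular covariance. For all other pairs, let $r=0$ if $P=P'$ and $r=\infty$ otherwise.

**Proposition 3.2.** The following costs are $\alpha$-admissible.

1. For $\alpha=\infty$: the cost that is zero when $P=P'$ and infinite otherwise.
2. For $\alpha<\infty$: $c(P,P')=2D_{2+2\alpha}(P\|P')+D_{2+2\alpha}(P'\|P)$.
3. For $\alpha<\infty$ and $\mathcal H=\mathbb R^d$: $c(P,P')=\frac{1+\alpha}2r(P,P')^2$.

The proof is in Appendix A.3. The first cost corresponds to the setting of Theorem 2.2. For the Gibbs learner it gives a valid replacement for (6),

$$\mathrm{gen}(\mathcal Q)\le D_{KL}(\mathcal Q\|\mathcal Q_{1:N})+\log(n^3/\delta).\tag{9}$$

The second cost permits deterministic moves between general priors, including small changes of a Gaussian covariance. The third leads to our main result.

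### 3.2 META-ADAPTATION WITH GAUSSIAN PRIORS

Let $W_2(\mathcal Q,\mathcal R)=\mathcal T_{r^2}(\mathcal Q,\mathcal R)^{1/2}$. For Gaussian priors with a common covariance, this is the Wasserstein distance between the laws of their means, measured in prior standard deviations.

**Theorem 3.3.** (Wasserstein meta-adaptation bound) Let $\mathcal H=\mathbb R^d$. With probability at least $1-\delta$ over $S_T$, uniformly over all base learners and all $\mathcal Q,\mathcal R$, with $W=W_2(\mathcal Q,\mathcal R)$,

$$\mathrm{gen}(\mathcal Q)\le D_{KL}(\mathcal R\|\mathcal Q_{1:N})+\frac{W^2}2+W\sqrt{2\big(\kappa(\mathcal Q)+\log n\big)}+\omega(\mathcal Q)+\log\frac{n^5}\delta.\tag{10}$$

The proof, in Appendix A.4, optimizes $\alpha$ in (8). Choosing $\mathcal R=\mathcal Q_{1:N}$ removes the hyper-divergence altogether. The bound is then finite for deterministic moves of the mean, where (4) is infinite.

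Two earlier techniques also give finite bounds for such moves, and we compare with both for the Gibbs learner. The first applies Theorem 2.1 to pairs $(P',h)$. Using (2) with $D_{1+\alpha}(P\|P')=\frac{1+\alpha}2r^2$ and optimizing $\alpha$ gives

$$m\,\mathrm{kl}\big(\hat{\mathcal L}(\mathcal Q,S_T)\|\mathcal L(\mathcal Q,\mathcal D_T)\big)\le D_{KL}(\mathcal R\|\mathcal Q_{1:N})+\frac{W^2}2+W\sqrt{2\kappa(\mathcal Q)}+\kappa(\mathcal Q)+\log\frac{m+1}\delta.\tag{11}$$

Theorem 3.3 removes the summand $\kappa(\mathcal Q)$ in exchange for the shift $\phi_\epsilon$, and keeps the other leading constants.

The second technique uses $Q^\beta(P',S_T)$ as a data-dependent prior in Maurer's moment bound. It pays $D_{KL}(Q^\beta(P,S_T)\|Q^\beta(P',S_T))$, which is $O(r^2+r\sqrt\beta)$. This has the order of our cost when $\kappa$ is comparable to $\beta$, but it need not shrink with $\kappa$. For example, take $P'=\mathcal N(0,1)$, $P=\mathcal N(1,1)$ and $\hat{\mathcal L}(h,S_T)=\frac14\mathbf 1\{h>\frac12-\sqrt{\beta/2}\}$. As $\beta\to\infty$, the two posteriors concentrate on opposite sides of the threshold. Their divergence grows like $\sqrt{\beta/8}$, while $\kappa\to0$.

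### 3.3 EXPLICIT BOUNDS AND THE LOW ERROR SETTING

**Corollary 3.4.** Let $C$ be the right-hand side of (8), (9) or (10), and abbreviate the two errors of $\mathcal Q$ by $\mathcal L$ and $\hat{\mathcal L}$. On the corresponding event,

$$\mathcal L\le\hat{\mathcal L}+\frac\beta{4m}+\frac1{m+1}+\sqrt{\frac C{2m}},\tag{12}$$

$$\mathcal L\le\frac{m+1}m\,e^{\beta/m}\Bigg(\hat{\mathcal L}+\sqrt{\frac{2\hat{\mathcal L}C}m}+\frac{2C}m\Bigg).\tag{13}$$

Even without transport, (12) improves on (5) once $\beta\gg\sqrt{m\log n}$. When the temperature term dominates, it is smaller by a factor of four.

Now take the Gibbs learner, $\mathcal R=\mathcal Q_{1:N}$, $W=1$ and fixed $\delta$. For $\beta=\sqrt m$, inequality (12) bounds the gap by $O(m^{-3/8})$, whereas (11) guarantees only $O(m^{-1/4})$. For $\beta=m$ and $\hat{\mathcal L}=O(m^{-1/2})$, inequality (13) gives $\mathcal L=O(m^{-1/2})$. In that regime (11) need not tend to zero, and (5) is vacuous.

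### 3.4 TIGHTNESS

For the Gibbs learner, the inequalities (10), (11) and (7) restrict the possible outcomes of meta-adaptation. The next theorem shows that, up to logarithmic terms, they are the only limits on overfitting.

**Theorem 3.5.** (Lower bound) Let $K,W,\kappa\ge0$ and $0\le q<p<1$, with $mq$ an integer. Put $\Gamma=K+W^2/2+W\sqrt{2\kappa}$, and suppose that

$$m\Delta(q,p)\le\Gamma-7\log n,\qquad m\,\mathrm{kl}(q\|p)\le\Gamma+\kappa-7\log n,\qquad\kappa\le\beta(1-q)-7\log n.\tag{14}$$

Then there are a Euclidean hypothesis space, a task with $\{0,1\}$-valued loss, and a hyper-prior on Gaussians with identity covariance for which the following holds. With probability at least $1-2/n$, there are point masses $\mathcal Q,\mathcal R$ such that, for the Gibbs base learner,

$$D_{KL}(\mathcal R\|\mathcal Q_{1:N})\le K,\qquad W_2(\mathcal Q,\mathcal R)=W,\qquad\kappa(\mathcal Q)\le\kappa+2\log n,$$

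$$\hat{\mathcal L}(\mathcal Q,S_T)\le q+\frac1n,\qquad\mathcal L(\mathcal Q,\mathcal D_T)\ge p.$$

The proof is in Appendix A.5. It places a random energy model (Derrida, 1981) in orthogonal tails of the Gaussian prior, so that a short move of the mean can single out one hypothesis.

Consider any dimension-free risk bound, valid with $\delta<1/2$, that is a nondecreasing function of the empirical error, hyper-divergence, Wasserstein distance and within-task divergence. Whenever (14) holds, its value at $(q+1/n,K,W,\kappa+2\log n)$ must be at least $p$. In this sense the minimum of (10) and (11) is optimal, including the shift $\beta/m$ and the coefficients in $\Gamma$.

**Corollary 3.6.** Let $\beta=\sqrt m$, fix $\delta$, and let $m$ be a sufficiently large multiple of four. Each of the following occurs for some task and hyper-prior, with probability at least $1-2/n$.

1. Moving a single Gaussian prior by one standard deviation gives a generalization gap of at least $m^{-3/8}/5$.
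2. Inequality (6) fails.

The derivation of (6) invokes Theorem 4.2 of Dziugaite & Roy (2018), which concerns a prior released by a differentially private mechanism. In meta-adaptation, only a draw from the data-dependent prior is private. Our example therefore leaves that theorem intact, although it contradicts the version for private kernels displayed in Rivasplata et al. (2020, Section 2.2). Theorem 2.2 is unaffected.

## 4 DISCUSSION AND FUTURE WORK

We have shown that a meta-learned prior can be moved deterministically, using the test sample, without paying the full within-task divergence and without smoothness of the loss. For Gaussian means and Gibbs learners, the cost of doing so is now known up to logarithmic terms.

The results have several limits. We have not optimized the logarithmic terms or run experiments, and for very small samples the earlier bounds may be numerically better. For learners far from the Gibbs posterior, $\omega$ may be large, and our bound is then not comparable with Theorem 2.2. The lower bound requires $\beta(1-q)\ge7\log n$ and uses a very large dimension, so better bounds may hold in low dimension.

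Two questions remain open. The first is the optimal cost of adapting the covariance, for which Proposition 3.2 gives only an upper bound. The second is the extension to unbounded losses, where the weights in Lemma A.1 can become negative.

## A APPENDIX

### A.1 A RESAMPLING INEQUALITY

The resampling below is the standard noise operator on a product space (O'Donnell, 2014). The products $B_j$ resemble the betting products of Jang et al. (2023). Here they are chosen to undo the effect of the noise on the Gibbs weight.

Write $p_h=\frac m{m+1}\mathcal L(h,\mathcal D_T)$ and $M(p)=1-p+pe^{-\epsilon}$. For $j=0,\dots,J-1$, put $\lambda_j=e^{j/m}-1$ and $s_j=\lambda_j/(1-e^{-\epsilon})$. If $\lambda_j(1-p_h)e^\epsilon\le1$, define

$$b_j(h,z)=1+s_j\big(1-M(p_h)e^{\epsilon\ell(h,z)}\big),\tag{15}$$

and otherwise set $b_j(h,z)=0$. Let $B_j(h,S)=\prod_{i=1}^m b_j(h,z_i)$.

**Lemma A.1.** The following hold for all $h$ and $S$.

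(a) $0\le B_j(h,S)\le e^j$.

(b) Form $\tilde S$ by independently keeping each example of $S$ with probability $1/(1+s_j)$, and otherwise redrawing it from $\mathcal D_T$. Then

$$\mathbb E\big[e^{-\beta\hat{\mathcal L}(h,\tilde S)}B_j(h,\tilde S)\mid S\big]\le e^{-\beta\hat{\mathcal L}(h,S)}.$$

(c) $\max_j\log B_j(h,S)\ge m\Delta(\hat{\mathcal L}(h,S),p_h)-1$.

*Proof.* Write $p=p_h$. As a function of $\ell\in[0,1]$, the expression (15) is concave and decreasing. It equals $1+\lambda_jp$ at $0$ and $1-\lambda_j(1-p)e^\epsilon$ at $1$. This proves (a).

For (b) we may assume that $b_j$ is given by (15). With $w(z)=e^{-\epsilon\ell(h,z)}$ we have $wb_j=(1+s_j)w-s_jM(p)$. Convexity of the exponential gives $\mathbb Ew\le M(\mathcal L(h,\mathcal D_T))\le M(p)$. Therefore

$$\mathbb E[w(\tilde z_i)b_j(h,\tilde z_i)\mid S]=w(z_i)+s_j\big(\mathbb Ew-M(p)\big)\le w(z_i).$$

The factors are nonnegative and conditionally independent, so multiplying over $i$ proves (b).

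For (c), let $q=\hat{\mathcal L}(h,S)$ and $u=\phi_\epsilon(p)\le p$. If $q\ge u$, use $B_0=1$. Suppose that $q<u$. Whenever (15) applies, concavity of $\log b_j$ in $\ell$ gives $\log B_j\ge m\,g(\lambda_j)$, where

$$g(\lambda)=(1-q)\log(1+\lambda p)+q\log\big(1-\lambda(1-p)e^\epsilon\big)$$

and $0\log0=0$. Let $\lambda^*=\frac{u-q}{p(1-u)}$. Since $(1-p)e^\epsilon/p=(1-u)/u$,

$$1+\lambda^*p=\frac{1-q}{1-u},\qquad1-\lambda^*(1-p)e^\epsilon=\frac qu.$$

Thus $g(\lambda^*)=\mathrm{kl}(q\|u)$. Moreover $\lambda^*\le1/(1-u)\le m+1$, so $j=\lfloor m\log(1+\lambda^*)\rfloor$ is at most $J-1$. For this $j$ we have $\lambda_j\le\lambda^*$. Hence (15) applies, and

$$g(\lambda^*)-g(\lambda_j)\le\log\frac{1+\lambda^*p}{1+\lambda_jp}\le\log\frac{1+\lambda^*}{1+\lambda_j}\le\frac1m.\qquad\square$$

### A.2 PROOF OF THE GENERIC BOUND

For an $\alpha$-admissible cost $c$, define

$$Y_j(P',S)=\sup_{P,\rho}\Big\{\mathbb E_{h\sim\rho}\log B_j(h,S)-D_{KL}\big(\rho\|Q^\beta(P,S)\big)-\frac1\alpha D_{KL}(\rho\|P)-c(P,P')\Big\}.\tag{16}$$

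The expression in braces is Borel in all its arguments and takes values in $[-\infty,j]$. We use the following standard fact: the projection of a Borel subset of a product of standard Borel spaces is universally measurable, and the set admits a universally measurable selection over that projection (Bertsekas & Shreve, 1978, Chapter 7). In particular, $Y_j$ is universally measurable.

**Lemma A.2.** For every fixed $P'$, $j$ and $t\ge0$,

$$\Pr\big(Y_j(P',S)>t\big)\le\lceil\beta\rceil e^{1-t}.$$

*Proof.* On the event $\{Y_j>t\}$, select a pair $(P_S,\rho_S)$ at which the expression in (16) exceeds $t$. After discarding a null set, we may take the event and the selection to be Borel. Each subtracted term is at most $j-t$. In particular $c(P_S,P')$ is bounded, and $D_{KL}(\rho_S\|P_S)$ is finite by (3).

Let $Z_S=Z(P_S,S)\in[e^{-\beta},1]$. The event splits into $\lceil\beta\rceil$ sets, on each of which $\zeta\le Z_S\le e\zeta$ for some constant $\zeta$. Fix such a set $A$, of probability $a>0$. It suffices to show that $a\le e^{1-t}$.

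Draw $(S,\tilde S)$ as in Lemma A.1(b), and let $U$ record the indices and values of the kept examples. Given $U$, the two samples are independent and identically distributed. The event $E=\{S\in A,\ \tilde S\in A\}$ therefore satisfies

$$\Pr(E)=\mathbb E\big[\Pr(S\in A\mid U)^2\big]\ge a^2.\tag{17}$$

Set $F(h,S)=e^{-\beta\hat{\mathcal L}(h,S)}B_j(h,S)$ and, for $S\in A$, let $X=\int F(h,\tilde S)\,P_S(dh)$. Lemma A.1(b) gives $\mathbb E[X\mid S]\le Z_S$. Since $X\ge0$,

$$\mathbb E[\mathbf 1_EX]\le ae\zeta.\tag{18}$$

We now bound the same expectation from below. Given $U$ and $E$, the two samples are still independent and identically distributed. With $\bar P_U=\mathbb E[P_S\mid U,E]$, independence gives

$$\mathbb E[X\mid E]=\mathbb E\Big[\int F(h,\tilde S)\,\bar P_U(dh)\ \Big|\ E\Big].$$

Write $\tilde P=P_{\tilde S}$ and $\tilde\rho=\rho_{\tilde S}$. On $E$, we apply (1), then (2) and (3), and finally the defining property of the selection:

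$$\begin{aligned}
\log\int F(h,\tilde S)\,\bar P_U(dh)
&\ge\mathbb E_{\tilde\rho}\log B_j(h,\tilde S)-\beta\hat{\mathcal L}(\tilde\rho,\tilde S)-D_{KL}(\tilde\rho\|\bar P_U)\\
&\ge\mathbb E_{\tilde\rho}\log B_j(h,\tilde S)-D_{KL}\big(\tilde\rho\|Q^\beta(\tilde P,\tilde S)\big)+\log Z_{\tilde S}\\
&\qquad-\tfrac1\alpha D_{KL}(\tilde\rho\|\tilde P)-D_{1+\alpha}(\tilde P\|\bar P_U)\\
&\ge t+\log\zeta+c(\tilde P,P')-D_{1+\alpha}(\tilde P\|\bar P_U).
\end{aligned}$$

Given $U$ and $E$, the prior $\tilde P$ has the same law as $P_S$, so its mixture is $\bar P_U$. By admissibility, $c(\tilde P,P')-D_{1+\alpha}(\tilde P\|\bar P_U)$ has nonnegative conditional mean. Jensen's inequality now yields $\mathbb E[X\mid E]\ge\zeta e^t$. Together with (17) and (18), this gives $a^2\zeta e^t\le ae\zeta$. $\square$

*Proof of Theorem 3.1.* Let $V(P',S)=1+\log\sum_je^{Y_j(P',S)}$. Since $Y_j\le j$, Lemma A.2 gives

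$$\mathbb E_Se^{Y_j}\le1+\int_0^je^t\Pr(Y_j>t)\,dt\le1+e\lceil\beta\rceil j.$$

Summing over $j$ and using $\lceil\beta\rceil J^2\le\frac4{27}n^3$, we obtain $\mathbb E_Se^V\le\frac{e^2}2\lceil\beta\rceil J^2\le n^3$ for every $P'$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ we have $\mathbb E_{P'\sim\mathcal Q_{1:N}}e^{V(P',S_T)}\le n^3/\delta$. On this event, (1) shows that every $\mathcal R$ satisfies

$$\mathbb E_{P'\sim\mathcal R}V(P',S_T)\le D_{KL}(\mathcal R\|\mathcal Q_{1:N})+\log(n^3/\delta).\tag{19}$$

Next, fix $S,P,P'$ and $\rho$. Partition $\mathcal H$ according to the first index $j$ that maximizes $B_j(h,S)$. Let $\pi_j$ be the $\rho$-mass of the $j$th cell and, when $\pi_j>0$, let $\rho_j$ be the conditional law on that cell. Write $H(\pi)\le\log n$ for the entropy of $\pi$. For any distribution $\mu$,

$$\sum_j\pi_jD_{KL}(\rho_j\|\mu)=D_{KL}(\rho\|\mu)+H(\pi).$$

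Use the pair $(P,\rho_j)$ in (16), average over $j$, and apply Lemma A.1(c). Since $1+\sum_j\pi_jY_j+H(\pi)\le V$ by (1), we get

$$m\,\mathbb E_{h\sim\rho}\Delta\big(\hat{\mathcal L}(h,S),p_h\big)\le V(P',S)+c(P,P')+\frac{D_{KL}(\rho\|P)+\log n}\alpha+D_{KL}\big(\rho\|Q^\beta(P,S)\big).$$

Take $S=S_T$ and $\rho=Q(P,S_T)$, and integrate over any coupling of $\mathcal Q$ and $\mathcal R$. The function $\mathrm{kl}_+$ is jointly convex and nondecreasing in its second argument, and $\phi_\epsilon$ is convex. Hence $\Delta$ is jointly convex, and the integrated left-hand side is at least $\mathrm{gen}(\mathcal Q)$. Applying (19) and taking the infimum over couplings proves (8). $\square$

### A.3 ADMISSIBLE COSTS

*Proof of Proposition 3.2.* For the first cost, boundedness forces $P=\bar P=P'$, and there is nothing to prove.

For the second, boundedness makes $P$ and $P'$ mutually absolutely continuous. Put $f=dP/dP'$ and $\bar f=\mathbb Ef$. As in the weak triangle inequality of Mironov (2017), apply Hölder's inequality to $\mathbb E_{P'}[f^{1+\alpha}\bar f^{-\alpha}]$, with exponents $\frac{1+2\alpha}{1+\alpha}$ and $\frac{1+2\alpha}\alpha$. This gives

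$$D_{1+\alpha}(P\|\bar P)\le\frac{2+2\alpha}{1+2\alpha}D_{1+2\alpha}(P\|P')+D_{2+2\alpha}(P'\|\bar P).$$

The first term is at most $2D_{2+2\alpha}(P\|P')$. For $t=1+2\alpha$ we have $(\mathbb E_{P'}f^{-t})^{-1/t}=e^{-D_{1+t}(P'\|P)}$. The reverse Minkowski inequality and Jensen's inequality then give

$$e^{-D_{1+t}(P'\|\bar P)}\ge\mathbb E\,e^{-D_{1+t}(P'\|P)}\ge e^{-\mathbb ED_{1+t}(P'\|P)}.$$

Thus the second term is at most $\mathbb ED_{2+2\alpha}(P'\|P)$, and averaging over $P$ proves the claim.

For the third cost, the only nontrivial case is a nonsingular Gaussian $P'$. After an affine change of variables, $P'=\mathcal N(0,I)$ and $P=P_\theta=\mathcal N(\theta,I)$, with $\theta$ random and bounded. The function

$$f_\theta(h)=\log\frac{dP_\theta}{d\bar P}(h)=\langle\theta,h\rangle-\frac{\|\theta\|^2}2-\log\mathbb E_{\tilde\theta}\,e^{\langle\tilde\theta,h\rangle-\|\tilde\theta\|^2/2},$$

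where $\tilde\theta$ is an independent copy of $\theta$, is smooth, Lipschitz and concave in $h$. Its gradient is $\theta-\mathbb E[\theta\mid h]$, with the conditional expectation taken in the model $h\sim P_\theta$.

We use a known deviation inequality for concave functions of a Gaussian vector (see Bobkov & Götze, 1999), and include its proof. By Talagrand (1996), any $\rho$ admits a coupling of $h\sim P_\theta$ and $h'\sim\rho$ with $\mathbb E\|h'-h\|^2\le2D_{KL}(\rho\|P_\theta)$. By concavity,

$$f_\theta(h')\le f_\theta(h)+\langle\nabla f_\theta(h),h'-h\rangle\le f_\theta(h)+\frac\alpha2\|\nabla f_\theta(h)\|^2+\frac1{2\alpha}\|h'-h\|^2.$$

Take expectations, subtract $\frac1\alpha D_{KL}(\rho\|P_\theta)$, and maximize over $\rho$ using (1). The result is

$$D_{1+\alpha}(P_\theta\|\bar P)\le D_{KL}(P_\theta\|\bar P)+\frac\alpha2\mathbb E_{h\sim P_\theta}\big\|\theta-\mathbb E[\theta\mid h]\big\|^2.$$

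Now average over $\theta$. The first term has mean $\mathbb ED_{KL}(P_\theta\|P')-D_{KL}(\bar P\|P')\le\frac12\mathbb E\|\theta\|^2$. The second has mean at most $\frac\alpha2\mathbb E\|\theta\|^2$, because conditional expectation minimizes mean squared error. $\square$

### A.4 PROOF OF THE WASSERSTEIN BOUND

*Proof of Theorem 3.3.* Apply Theorem 3.1 with the third cost of Proposition 3.2, for each $\alpha_i=n/i$ with $1\le i\le n^2/e$, at failure probability $e\delta/n^2$. Write $\kappa'=\kappa(\mathcal Q)+\log n$. With probability at least $1-\delta$, for all these $i$,

$$\mathrm{gen}(\mathcal Q)\le D_{KL}(\mathcal R\|\mathcal Q_{1:N})+\frac{W^2}2+\frac{\alpha_iW^2}2+\frac{\kappa'}{\alpha_i}+\omega(\mathcal Q)+\log\frac{n^5}\delta-1.$$

We always have $\mathrm{gen}(\mathcal Q)\le m\log(m+1)<J$, so we may assume that the right-hand side of (10) is less than $J$. Then $x=W\sqrt{2\kappa'}\le n-1$ and $\omega(\mathcal Q)+\log n<J$. By (7), $\kappa'\le n$. Also $2\kappa'\ge2\log4>e$, since $n\ge4$.

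Let $y=x/(2\kappa')\le(n-1)/e$ and $i=\lfloor ny\rfloor+1$. Then $i\le n^2/e$ and $y<1/\alpha_i\le y+1/n$. It follows that $\alpha_iW^2/2\le x/2$ and $\kappa'/\alpha_i\le x/2+1$, which proves (10). $\square$

*Proof of Corollary 3.4.* Put $p=\frac m{m+1}\mathcal L$ and $u=\phi_\epsilon(p)$, so that $\mathrm{kl}_+(\hat{\mathcal L}\|u)\le C/m$. Since $\partial_\epsilon\phi_\epsilon=-\phi_\epsilon(1-\phi_\epsilon)$, we have $p\le u+\epsilon/4$, and Pinsker's inequality gives (12). We also have $p\le e^\epsilon u$. The standard inversion $u\le\hat{\mathcal L}+\sqrt{2\hat{\mathcal L}C/m}+2C/m$ (Tolstikhin & Seldin, 2013) then gives (13). $\square$

### A.5 PROOF OF THE LOWER BOUND

*Proof of Theorem 3.5.* Set

$$I=m\,\mathrm{kl}(q\|p),\qquad G=\lfloor e^K\rfloor,\qquad d=\lceil n^2e^I/G\rceil,\qquad a=W+\sqrt{2\kappa}.$$

Let $\bar\Phi$ be the standard normal upper tail, and choose $R$ with $2\bar\Phi(R)\le e^{-\beta}/4$.

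**The task.** Hypotheses are vectors $h=(h_0,\dots,h_d)$. For $1\le g\le G$, call $\{|h_0-2gR|<R\}$ the $g$th slab. For $1\le i\le d$, define the disjoint cells

$$A_{g,i}=\big\{h:\ |h_0-2gR|<R,\ \ h_i\ge a,\ \ h_k<a\text{ for all }k\notin\{0,i\}\big\}.$$

An example $z$ is an array of independent Bernoulli$(p)$ variables $z_{g,i}$. The loss is $z_{g,i}$ on $A_{g,i}$, and $1$ outside all cells. Every hypothesis thus has expected error at least $p$. The hyper-prior is uniform over the $G$ Gaussians with identity covariance and means $2gRe_0$.

**The adaptation.** Let $y_{g,i}$ be the empirical error on $A_{g,i}$. From now on, $(g,i)$ denotes the first minimizing pair in a fixed order, and $y=y_{g,i}$. Let $\mathcal R$ be the point mass at the $g$th Gaussian. Let $\mathcal Q$ be the point mass at its translate $P$ with mean $2gRe_0+We_i$. Then $D_{KL}(\mathcal R\|\mathcal Q_{1:N})=\log G\le K$ and $W_2(\mathcal Q,\mathcal R)=W$.

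A Binomial$(m,p)$ variable equals $mq$ with probability at least $e^{-I}/(m+1)$. Since $n\ge m+1$,

$$\Pr(y>q)\le\exp\big(-Gde^{-I}/(m+1)\big)\le e^{-n}\le1/n.$$

**Prior masses.** For $x\ge0$ we use the standard estimates

$$\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\bar\Phi(x)\le\frac12e^{-x^2/2}.$$

Since $G\ge e^K/2$ and $a^2/2=\Gamma+\kappa-K$, the second condition in (14) gives

$$(d-1)\bar\Phi(a)\le n^2e^{I-\Gamma-\kappa}\le n^{-5}.\tag{20}$$

Since $\kappa\le\beta\le n-3$, we have $1+\sqrt{2\kappa}\le(n+1)/2$, and so $\bar\Phi(\sqrt{2\kappa})\ge e^{-\kappa}/(2n)$. Consequently

$$P(A_{g,i})\ge\tfrac34\bar\Phi(\sqrt{2\kappa})(1-n^{-5})\ge n^{-2}e^{-\kappa},\qquad P(A_{g,k})\le\bar\Phi(a)\quad(k\ne i).\tag{21}$$

**Competing cells.** If $q\le\phi_\epsilon(p)$, let $\eta=\epsilon$. Otherwise choose $\eta\in(0,\epsilon)$ with $\phi_\eta(p)=q$. In both cases, with $M_\eta=1-p+pe^{-\eta}$,

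$$m\Delta(q,p)=m\,\mathrm{kl}\big(q\|\phi_\eta(p)\big)=I+m\eta q+m\log M_\eta.\tag{22}$$

Condition on the minimizing pair and on $y$. Each $y_{g,k}$ with $k\ne i$ then has its original law conditioned on $\{y_{g,k}>y\}$ or on $\{y_{g,k}\ge y\}$. Such conditioning can only lower the mean of $e^{-m\eta y_{g,k}}$, which is originally $M_\eta^m$. By Markov's inequality, with probability at least $1-1/n$,

$$\sum_{k\ne i}e^{-m\eta y_{g,k}}\le n(d-1)M_\eta^m.$$

Assume this event and $y\le q$, which together have probability at least $1-2/n$. Because $y_{g,k}\ge y$ and $m\eta\le\beta$, we obtain from (20), (22) and the first condition in (14) that

$$\sum_{k\ne i}P(A_{g,k})e^{-\beta(y_{g,k}-y)}\le n(d-1)\bar\Phi(a)e^{m\eta q}M_\eta^m\le n^3e^{m\Delta(q,p)-\Gamma-\kappa}\le n^{-4}e^{-\kappa}.$$

**The posterior.** Weight $P$ by $e^{-\beta(\hat{\mathcal L}(h,S_T)-y)}$. The part of the $g$th slab outside all cells has loss $1$, and the complement of the slab has prior mass at most $e^{-\beta}$. Each of these two regions therefore has weight at most $e^{-\beta(1-q)}\le n^{-7}e^{-\kappa}$, by the third condition in (14).

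The total weight outside $A_{g,i}$ is thus at most $3n^{-4}e^{-\kappa}$. Comparing with (21), the Gibbs posterior assigns mass at most $3/n^2\le1/n$ to the complement of $A_{g,i}$. Hence $\hat{\mathcal L}(\mathcal Q,S_T)\le q+1/n$.

Finally, $\hat{\mathcal L}(\mathcal Q,S_T)\ge y$ and $Z(P,S_T)\ge e^{-\beta y}P(A_{g,i})$. By (3) and (21),

$$\kappa(\mathcal Q)=-\beta\hat{\mathcal L}(\mathcal Q,S_T)-\log Z(P,S_T)\le-\log P(A_{g,i})\le\kappa+2\log n.\qquad\square$$

*Proof of Corollary 3.6.* In both parts take $\kappa=\sqrt m/2$, and note that $\log n=O(\log m)$.

For the first part, let $K=0$, $W=1$, $q=1/4$ and $p=(1+m^{-3/8})/4$. Then $\Gamma=\frac12+m^{1/4}$, while

$$m\Delta(q,p)\le m\,\mathrm{kl}(q\|p)\le\frac{m(p-q)^2}{p(1-p)}\le\frac{m^{1/4}}3.$$

So (14) holds for large $m$, and the gap is at least $m^{-3/8}/4-1/n\ge m^{-3/8}/5$.

For the second part, let $W=0$, $q=0$, $p=1/2$ and $K=m\log2-\sqrt m/4$. Then $m\,\mathrm{kl}(q\|p)=m\log2$, and

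$$m\Delta(q,p)=m\log(1+e^{-\epsilon})\le m\log2-\frac{\sqrt m}2+\frac18.$$

Again (14) holds for large $m$, and here $\mathcal Q=\mathcal R$. The left-hand side of (6) is at least $m\,\mathrm{kl}(\frac1n\|\frac12)\ge m\log2-\log(en)$. Its right-hand side is at most $m\log2-\sqrt m/4+O(\log m)$, which is smaller for large $m$. $\square$
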